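\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{clm}[thm]{Claim}

\title{A Simpler Proof of the Paradoxes in Sequential Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babichenko, Dean and Tennenholtz studied strategic sequential voting with complete information, under plurality and approval, with deterministic or uniform tie-breaking and lexicographic preferences over lotteries. For each system they found how many alternatives are needed for a Condorcet winner to lose, for a Condorcet loser to win alone, and for a Pareto dominated alternative to be among the winners. We give a simpler, self-contained proof of this classification. One electorate, voting in one of two orders, replaces their seven Condorcet examples, and one profile gives the Pareto paradox for both rules with uniform tie-breaking. These examples have more voters than the original ones, which lets us exclude all deviations by short counting arguments.
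\end{abstract}

\section{Introduction}
In a roll-call vote, an early ballot changes the options of everyone who follows. A voter may therefore support an alternative he dislikes, in order to make a rival hopeless and gain the votes of its supporters. Babichenko, Dean and Tennenholtz~\cite{BDT} showed that such threats can produce bad outcomes with only three or four alternatives, and determined the exact threshold for four voting systems.

Examples of this kind are easy to display and tedious to verify, since every deviation opens a subgame that has to be solved in turn. Uniform tie-breaking adds to the work, because a voter who cannot elect his favourite may still arrange a tie for it. The aim of this paper is a proof that needs few examples and in which every subgame is accounted for by hand.

\subsection{Related work}
Desmedt and Elkind~\cite{DE} study sequential plurality voting with a small cost of voting. They show that the majority prevails when there are two alternatives, and that a Condorcet winner may lose when there are more. Elkind~\cite{E} proves that determining the winners is PSPACE-complete in a variant of that model with restricted ballots.

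Xia and Conitzer~\cite{XC} obtain paradoxes for a broad class of rules from a necessary condition on the winner, based on what large coalitions can enforce. Our Lemma~\ref{lem} is an elementary form of this reasoning. We also use a two-voter example that~\cite{BDT} attributes to them.

The closest work is~\cite{BDT} itself, which contains the only proof of the whole classification that we know of. We borrow from it the threat described above, the rankings from which our two new examples are assembled (its Tables~3 and~9), the reduction to two equal camps in Proposition~\ref{prop}, and the profile of Claim~\ref{clm:det} (its Table~8).

\subsection{Our contribution}
We reprove the following theorem, which collects Claims~3.1, 4.2 and~4.3 and Proposition~4.1 of~\cite{BDT} and the remarks around them. The terms are defined in Section~\ref{sec:model}.

\begin{thm}[\cite{BDT}]\label{thm}
Consider sequential plurality or approval voting over $m\ge2$ alternatives, with deterministic or uniform tie-breaking, in the model of Section~\ref{sec:model}.
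\begin{enumerate}[label=(\roman*),nosep]
\item If $m=2$, none of the paradoxes occurs.
\item If $m=3$, every system admits the Condorcet winner and Condorcet loser paradoxes.
\item The plurality-deterministic system admits the weak Pareto paradox if and only if $m\ge3$. Each of the other three systems admits it if and only if $m\ge4$.
\end{enumerate}
\end{thm}

Apart from the two-voter example, the proof in~\cite{BDT} rests on ten tables, and in several of them it discusses only sample deviations. We use three tables and cover all deviations. The main saving is in part~(ii), where one argument treats both paradoxes in all four systems. Two ideas make this possible. First, a large head start for the Condorcet loser prevents the other two alternatives from tying, so that both tie-breaking rules can be treated together. Second, a plurality voter placed at the end can back whichever of two alternatives needs him, so he imitates an early approval voter who backs both.

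The price is the number of voters. Our new examples have 23 and 22 voters, whereas those of~\cite{BDT} have at most seven. The theorem places no restriction on this number.

\section{Model and Definitions}\label{sec:model}
Each voter has a strict ranking of the alternatives, written from best to worst, as in $ACB$. The rankings are common knowledge, and the voters cast public ballots in a fixed order. A \emph{plurality} ballot contains at most one alternative, and an \emph{approval} ballot contains any set of them. The \emph{score} of an alternative is the number of ballots containing it. The \emph{outcome} is a set of winners, given by one of two rules.
\begin{enumerate}
\item \emph{Deterministic:} among the alternatives of highest score, the first in a fixed tie-breaking order is the only winner.
\item \emph{Uniform:} all alternatives of highest score win, and one is drawn uniformly. Voters compare these lotteries lexicographically. Of two sets, a voter prefers the one whose best member he ranks higher. If the best members coincide he prefers the smaller set, and if the sizes also coincide he compares the remaining members in the same way.
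\end{enumerate}
A \emph{scenario} consists of the rankings, the voting order and, where relevant, the tie-breaking order. Preferences over outcomes are strict, so backward induction assigns a unique subgame perfect equilibrium outcome to every history. An alternative \emph{wins} after a history if it belongs to this outcome, and otherwise it \emph{loses}.

\begin{defn}
A \emph{Condorcet winner} beats every other alternative by a strict majority, and a \emph{Condorcet loser} is so beaten by every other alternative. A scenario is a \emph{Condorcet winner paradox} if a Condorcet winner loses, and a \emph{Condorcet loser paradox} if a Condorcet loser is the only winner.
\end{defn}

\begin{defn}
An alternative is \emph{Pareto dominated} by another if all voters prefer the latter. A scenario is a \emph{weak Pareto paradox} if a dominated alternative wins, and a \emph{strong} one if it is the only winner. Under deterministic tie-breaking the two notions coincide.
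\end{defn}

Consecutive voters with the same ranking act as one player: backward induction gives them the best outcome over all their joint ballots. Beyond this fact we need only one tool.

\begin{lem}\label{lem}
Fix a history, a set $K$ of voters who have yet to vote, and a set $U$ of outcomes. Suppose that certain ballots of $K$ put the outcome in $U$ however the others vote, and that each member of $K$ prefers every outcome in $U$ to every outcome outside $U$ that is still possible. Then the equilibrium outcome is in $U$.
\end{lem}
\begin{proof}
Use backward induction over the continuations in which members of $K$ have cast only these ballots. If the next voter is outside $K$, all his ballots lead into $U$. If he is in $K$, his designated ballot leads into $U$, and hence so does his best one.
\end{proof}

\section{The Two Condorcet Paradoxes}
By Lemma~\ref{lem}, an alternative ranked first by a strict majority is the only winner. With two alternatives, each paradox would contradict this, which proves Theorem~\ref{thm}(i). The next claim proves part~(ii).

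\begin{clm}\label{clm:cond}
In each of the four systems there is a scenario with three alternatives in which a Condorcet winner exists and the Condorcet loser is the only winner.
\end{clm}
\begin{proof}
Take the 23 voters of Table~\ref{tab:cond}, with tie-breaking order $ABC$ where one is needed. Under approval the groups vote in the order listed. Under plurality two members of $X$ are moved to the very end. The members of $X$ who precede $Y$ are called \emph{early}. Alternative $C$ is beaten by each rival 12 to 11, and $B$ beats $A$ by 19 to 4.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
Group & $F$ & $X$ & $Y$ & $P$ & $Q$\\ \hline
Voters & 8 & 3 & 3 & 1 & 8\\
Ranking & $CBA$ & $ACB$ & $BCA$ & $ABC$ & $BAC$
\end{tabular}
\caption{All four systems. The outcome is $\{C\}$, although $B$ is the Condorcet winner and $C$ the Condorcet loser.}
\label{tab:cond}
\end{table}

Let $F$ vote only for $C$. It suffices to show that this leads to $\{C\}$, the best outcome for $F$.

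\medskip\noindent\emph{Step 1: $A$ and $B$ never win together after a history in which $Q$ has yet to vote.}
Only uniform tie-breaking needs attention. A winner needs at least 8 votes. Under plurality, the three alternatives would then have at least $24>23$ votes. Under approval, only 7 voters lie outside $F\cup Q$, so $A$ would have a vote from $Q$. But $Q$ votes last, and would gain by withdrawing that vote.

\medskip\noindent\emph{Step 2: whatever the early voters do, the outcome is $\{C\}$ or contains $B$.}
Suppose that they all vote for $C$. By voting only for $C$, group $Y$ can obtain $\{C\}$: it gives $C$ a majority under plurality, and at least 14 votes against at most 12 under approval. Every outcome that $Y$ prefers to $\{C\}$ contains $B$. Suppose instead that some early voter omits $C$. If $Y$ and $Q$ vote only for $B$, then $B$ gets at least 11 votes, $C$ at most 11 and $A$ at most 4. So $B$ wins by Lemma~\ref{lem}.

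\medskip\noindent\emph{Step 3: if each early voter casts $\{C\}$ under plurality, or $\{A,C\}$ under approval, then $B$ loses.}
Define the \emph{margin} as the number of votes for $B$ minus the number for $C$ among the 12 voters of $Y\cup P\cup Q$. If the margin is at most 10, then $B$ loses, because $F\cup X$ can give 11 votes to $C$ and none to $B$. Under approval they have already done so. Under plurality the last two voters prefer the result of doing so to $\{B\}$ and $\{B,C\}$, the only possible outcomes containing $B$.

If $Y$ gives $C$ at least two votes, the margin is at most $12-2$ and we are done. Otherwise consider the following ballot of $P$: it omits $B$, it contains $C$ exactly when $Y$ gave $C$ no vote, and under approval it contains $A$. The margin is now at most $11-1$, so $B$ loses whatever $Q$ does. By voting only for $A$, group $Q$ makes $A$ win. Indeed, $B$ then has at most 3 votes. Under approval $A$ has at least 12 against 12 for $C$, and under plurality the last two voters can bring their favourite $A$ to at least 10 against 10. Since $Q$ prefers this to $\{C\}$, alternative $A$ wins after this ballot of $P$. Hence $A$ also wins after the best ballot of $P$, and $B$ loses by Step~1.

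\medskip
By Steps 2 and 3 the early voters can obtain $\{C\}$. Anything they prefer contains $A$, and is excluded by Steps 1 and 2. The outcome is therefore $\{C\}$.
\end{proof}

\section{Pareto-efficiency}
We turn to Theorem~\ref{thm}(iii). Throughout this section $D$ dominates $C$. In the examples, any unlisted alternatives are placed at the bottom of every ranking and of the tie-breaking order.

For the plurality-deterministic system with $m\ge3$, take a voter $DCB$ followed by a voter $BDC$, with tie-breaking order $CBD$~\cite{XC,BDT}. If the first voter votes for $C$, then $C$ is elected. After any other ballot the second voter elects $B$. Thus $C$ wins. In the other systems three alternatives are not enough.

\begin{prop}\label{prop}
With three alternatives, the weak Pareto paradox occurs neither under uniform tie-breaking nor under approval with deterministic tie-breaking.
\end{prop}
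\begin{proof}
Call the third alternative $B$. The voters form two camps: those who rank $D$ first, and those with ranking $BDC$. A camp with a strict majority elects its favourite alone, so assume that the camps are equal. We prescribe ballots as follows.

\emph{Uniform tie-breaking.} Everyone votes only for his favourite, which yields $\{B,D\}$. The ballots of either camp keep its favourite among the winners. Among outcomes containing that alternative, the other camp likes $\{B,D\}$ best.

\emph{Approval-deterministic.} If the voters who rank $C$ last are a strict majority, or if $B$ precedes $C$ in the tie-breaking order, these voters can block $C$ by voting only for $B$, and Lemma~\ref{lem} finishes the proof. Otherwise $C$ precedes $B$ and the whole first camp has ranking $DCB$. Let it cast $\{C,D\}$ and let the second camp cast $\{D\}$. This elects $D$, the favourite of the first camp. The ballots of the first camp block $B$, so they leave the second camp nothing better than $D$.

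In both cases, go backwards along the prescribed sequence. A voter whose predecessors have complied obtains the prescribed outcome by complying, by induction. Either this is his best outcome, or Lemma~\ref{lem}, applied to the remaining members of the other camp, shows that no deviation gives him more. So the prescribed outcome is the equilibrium outcome, and $C$ loses.
\end{proof}

In the two remaining examples the first group, $X$, ranks $D$ first and $C$ second. To prove that $C$ wins, it is therefore enough to show that \emph{$C$ wins after some ballots of $X$, and $D$ wins after none}.

\begin{clm}\label{clm:det}
For every $m\ge4$, approval with deterministic tie-breaking admits the Pareto paradox.
\end{clm}
\begin{proof}
Use Table~\ref{tab:det}, which is Table~8 of~\cite{BDT} with $A$ and $D$ interchanged.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc|c}
Group & $X$ & $P$ & $Q$ & Tie-breaking\\ \hline
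Voters & 2 & 2 & 1 & \\
Ranking & $DCBA$ & $ADCB$ & $BADC$ & $ADBC$
\end{tabular}
\caption{Approval-deterministic. The outcome is $\{C\}$, although $D$ dominates $C$.}
\label{tab:det}
\end{table}

\emph{$C$ can win.} Let both members of $X$ cast $\{B,C\}$. Unless $P$ raises $C$ to 4 votes, $Q$ elects $B$. If $P$ does so, $A$ and $D$ are out of reach. The best that $P$ can do is thus to vote only for $C$, which elects it.

\emph{$D$ cannot win.} Call a position at the turn of $Q$ \emph{good} if all scores are at most 3 and $Q$ cannot elect $B$. If $P$ can reach a good position, it obtains its favourite: it adds $A$ to both its ballots, and $Q$, still unable to elect $B$, elects $A$. If $X$ gives $D$ a vote, then $P$ reaches a good position by raising $D$ to 3 and voting for nothing else. If $X$ gives $D$ no vote, then $D$ ends with at most 3 votes, so in equilibrium it could win only from a good position. Either way $D$ loses.
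\end{proof}

\begin{clm}\label{clm:unif}
For every $m\ge4$, there is one scenario that is a weak Pareto paradox for both plurality and approval with uniform tie-breaking.
\end{clm}
\begin{proof}
The groups of Table~\ref{tab:unif} vote in the order listed.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
Group & $X$ & $P$ & $Q$ & $R$\\ \hline
Voters & 7 & 8 & 4 & 3\\
Ranking & $DCBA$ & $ABDC$ & $BADC$ & $BDAC$
\end{tabular}
\caption{Both uniform systems. $C$ is among the winners, although $D$ dominates it.}
\label{tab:unif}
\end{table}

Let $a,b,d$ be the scores of $A,B,D$ just after $P$ has voted, and let $M$ be the highest score at that time. We use two facts about the last seven voters.
\begin{enumerate}[label=(E\arabic*)]
\item If $b+7\ge M$, the outcome is the one produced when all seven vote only for $B$. This is the best possible outcome for each of them, so Lemma~\ref{lem} applies.
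\item If $b+7<M\le a+4$ and $d\le a$, the outcome is $\{A\}$. Indeed, $B$ is out of reach, so $Q$ can hope for nothing better. By voting only for $A$ it puts $D$ out of reach as well, and $R$ then chooses $\{A\}$.
\end{enumerate}

\emph{$C$ can win.} Under plurality let $X$ give 2 votes to $B$ and 5 to $C$, and put $h=10$. Under approval let every member of $X$ cast $\{B,C\}$, and put $h=15$. In both cases $B$ has $h-8$ votes, and $P$ can raise $C$ to $h$ and $A$ to $h-7$, voting for nothing else. Only $\{A,C\}$ and $\{C\}$ then remain possible, and the last seven voters all prefer the former. So $P$ can make its favourite $A$ win.

Now consider the equilibrium ballots of $P$. Since $A$ wins and $a\le8<b+7$, (E1) shows that $M\ge b+8\ge h$. Only $C$ can have this score, and raising $C$ that far leaves $a\le h-7$. Thus $A$ cannot finish ahead of $C$, and $C$ wins too.

\medskip
\emph{$D$ cannot win.} Suppose that after some ballots of $X$, equilibrium play gives an outcome $S$ containing $D$. By (E1), $P$ could obtain $\{B\}$ by voting only for $B$. Hence $A\in S$. Also, $P$ can obtain neither $\{A\}$ nor $\{A,B\}$, since it prefers both to $S$.

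If $a\ge b+7$, the same inequality would hold had $P$ voted only for $A$. Then $A$ would be the sole leader, and (E1) or (E2) would give $\{A,B\}$ or $\{A\}$. So $a\le b+6$. Since $A\in S$, (E1) now shows that
\[
M\ge b+8\ge a+2 .
\]
In particular $B\notin S$. Every member of $R$ votes for $D$ and not for $A$, since otherwise voting only for $D$ would give $R$ a proper subset of $S$ containing $D$. The winning score is therefore at least $\max(M,d+3)$ and at most $a+4$. As (E2) excludes $d\le a$, we get $d=a+1<M$. So the score $M$ belongs to a third alternative.

Under plurality, this alternative, $A$ and $D$ each finish with at least $M\ge8$ votes, which is impossible with 22 voters. Under approval, either $a\le7$ and a member of $P$ can add $A$ to his ballot, or $d\ge9$ and a member of $P$ can remove $D$ from his. This change makes the scores of $A$ and $D$ equal and preserves $b$ and $M$. By (E2) it gives $P$ the outcome $\{A\}$, a contradiction.
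\end{proof}

This completes the proof of Theorem~\ref{thm}. We do not settle the question, raised in~\cite{BDT}, of whether the strong Pareto paradox can occur under uniform tie-breaking.

\end{document}
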